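# Strong Convergence of a Modified PRP Conjugate Gradient Method with Wolfe Type Line Search for Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

Chen and Du proved that a modified Polak–Ribière–Polyak (PRP) method with Wolfe type line search gives $\liminf\|g_k\|=0$ for convex functions with a Lipschitz gradient and a bounded level set. We prove $\lim\|g_k\|=0$, with a polynomial iteration bound, for functions that are bounded below, have a Hölder gradient of exponent $\nu\ge 1/7$, and are weakly convex with modulus $m<2\rho$, where $\rho$ is the decrease parameter of the line search. Counterexamples show that convergence can fail when $m=2\rho$, and for convex functions when $\nu=\sqrt{17}-4\approx0.123$. A doubling rule for the line search parameters removes the restriction on $m$.

## 1. Introduction

This paper concerns conjugate gradient methods for the problem

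$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

and we write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The directions are $d_0=-g_0$ and

$$d_k=\beta_kd_{k-1}-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k,\qquad k\ge1. \tag{3}$$

This form, used in [1, 2], gives $g_k^Td_k=-\|g_k\|^2$ for every $\beta_k$. Classical choices are $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$ and $\beta_k^{\rm PRP}=g_k^Ty_{k-1}/\|g_{k-1}\|^2$. We mainly study the formula of Yu and Guan (see [3]),

$$\beta_k^{\rm DPRP}=\beta_k^{\rm PRP}-\mu\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{\|g_{k-1}\|^4}. \tag{4}$$

Chen and Du [4] proved $\liminf\|g_k\|=0$ for three methods with Wolfe type line search, assuming a Lipschitz gradient and a bounded level set. Their result for (3)–(4), namely [4, Theorem 16], also requires convexity. For nonconvex functions with Lipschitz gradients, methods based on (4) were analyzed under a positive lower bound on the step sizes [3, 5], after modifying the method [6], or with other line searches [7]. Li, Ni, and Zhang [8] dispense with the Lipschitz condition by truncating (4) from above and below, which forces $\|d_k\|=O(\|g_k\|)$.

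We strengthen [4, Theorem 16] without changing the method. Convexity is relaxed to weak convexity with modulus $m<2\rho$, Lipschitz continuity to Hölder continuity with exponent $\nu\ge1/7$, and boundedness of the level set to boundedness of $f$ from below. The conclusion becomes $\lim\|g_k\|=0$. The difficulty is that, without a Lipschitz condition, one iteration can lengthen the direction by an unbounded factor. We show that such an iteration reverses the direction and forces the next step to be short.

Section 2 contains the methods and the convergence theorems. Section 3 shows that the bound on $m$ is sharp and that the bound on $\nu$ is within $0.02$ of the best possible. It also shows that the lower limit in [4, Theorem 6], where $\beta_k=\beta_k^{\rm FR}$, cannot be replaced by a limit.

## 2. The Methods and Their Strong Convergence Results

The Wolfe type line search of [4, 9] accepts any $\alpha_k>0$ with

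$$f(x_k+\alpha_kd_k)\le f(x_k)-\rho\alpha_k^2\|d_k\|^2, \tag{5}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge-2\sigma\alpha_k\|d_k\|^2, \tag{6}$$

where $0<\rho<\sigma$ and the norm is Euclidean. The next method is [4, Algorithm 12], without the restrictions $\sigma<1$ and $\mu>1/4$.

**Algorithm 1.**

*Step 0.* Choose $x_0\in R^n$ and $\mu>0$. Put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

*Step 1.* Choose $\alpha_k>0$ satisfying (5) and (6), and form $x_{k+1}$ by (2). Stop if $g_{k+1}=0$.

*Step 2.* Increase $k$ by one, form $d_k$ by (3) with $\beta_k=\beta_k^{\rm DPRP}$, and return to Step 1.

We consider only runs that do not stop. Let $L_0=\{x\mid f(x)\le f(x_0)\}$.

**Assumption 1.** (A1) $f$ is continuously differentiable and bounded below.

(A2) There are $r\in(0,1]$ and $m\ge0$ such that, for $x\in L_0$ and $\|z-x\|\le r$,

$$f(z)\ge f(x)+g(x)^T(z-x)-\frac m2\|z-x\|^2. \tag{7}$$

(A3) There are $L>0$ and $\nu\in(0,1]$ such that, for the same $x$ and $z$,

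$$\|g(z)-g(x)\|\le L\|z-x\|^\nu. \tag{8}$$

If $L_0$ is bounded and $g$ is Lipschitz near $L_0$, as in [4], then Assumption 1 holds with $\nu=1$ and $m=L$. If $f$ is also convex, it holds with $m=0$.

We use the notation

$$v_k=\frac{d_k}{\|g_k\|^2},\quad U_k=\|v_k\|,\quad B_k=-g_k^Ts_k,\quad t_k=g_{k+1}^Tv_k,\quad \theta_k=\beta_{k+1}\frac{\|g_k\|^2}{\|g_{k+1}\|^2}.$$

Then $B_k>0$ and

$$g_k^Tv_k=-1,\qquad s_k=B_kv_k,\qquad t_k=y_k^Tv_k-1. \tag{9}$$

Condition (6) reads $t_k\ge-2\sigma\|s_k\|U_k$, and (3) reads

$$v_{k+1}=\theta_kv_k-(1+\theta_kt_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{10}$$

For formula (4),

$$\theta_k=\frac{g_{k+1}^Ty_k-\mu\|y_k\|^2t_k}{\|g_{k+1}\|^2}. \tag{11}$$

Since $v_k-t_kg_{k+1}/\|g_{k+1}\|^2$ is an orthogonal projection of $v_k$, (10) gives

$$U_{k+1}\le\frac1{\|g_{k+1}\|}+|\theta_k|U_k. \tag{12}$$

**Lemma 2.** *Under (A1), some $\alpha_k>0$ satisfies (5) and (6).*

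*Proof.* The function $f(x_k+\alpha d_k)+\sigma\alpha^2\|d_k\|^2$ has negative derivative at $\alpha=0$ and tends to $+\infty$. Its minimum over $\alpha\ge0$ is therefore attained at a positive point. There (5) holds, and (6) holds with equality. □

**Lemma 3.** *Let (A1) and (A2) hold with $m<2\rho$, and let the iterates satisfy (2), (3), (5), and (6) with arbitrary $\beta_k$. Then $\sum\|s_k\|^2<\infty$, and there is $K>0$ such that, for all large $k$,*

$$\|s_k\|U_k=B_kU_k^2\le K, \tag{13}$$

$$\|s_k\|^2\le KB_k,\qquad t_k\ge-2\sigma K,\qquad \frac1{U_k}\le\|y_k\|+2\sigma\|s_k\|. \tag{14}$$

*Proof.* Summing (5) gives the first claim. Once $\|s_k\|\le r$, (5) and (7) give $(\rho-m/2)\|s_k\|^2\le B_k$. This is (13) with $K=1/(\rho-m/2)$. The inequalities (14) follow from (6), (9), and (13). □

In Lemmas 4–6 we consider Algorithm 1 under Assumption 1 with $\nu\ge1/7$ and $m<2\rho$. The condition $m<2\rho$ is used only through (13). Since $r\le1$, we may take $\nu=1/7$. Moving a distance $r$ from $x\in L_0$ along $-g(x)$ and using (8) shows that

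$$\|g(x)\|\le G:=L+\frac{f(x_0)-\inf f}{r},\qquad x\in L_0.$$

The next lemma adapts the usual cocoercivity argument for convex functions [10, Theorem 2.1.5].

**Lemma 4.** *There is $C_1$ such that, for all large $k$,*

$$\|y_k\|\le C_1B_k^{1/8}. \tag{15}$$

*Proof.* Assume $y_k\ne0$. Put $\lambda=B_k^{7/8}$, $w=y_k/\|y_k\|$, and $z=x_{k+1}-\lambda w$. Since $B_k\le G\|s_k\|\to0$, we have $\|s_k\|+\lambda\le r$ for large $k$. By (7) at $x_k$ and (8) at $x_{k+1}$,

$$f_k-B_k-\lambda g_k^Tw-m(\|s_k\|^2+\lambda^2)\le f(z)\le f_{k+1}-\lambda g_{k+1}^Tw+L\lambda^{8/7}.$$

Using $f_{k+1}\le f_k$, (14), and $\lambda^2\le\lambda^{8/7}=B_k$, we obtain $\lambda\|y_k\|\le(1+mK+m+L)B_k$. □

**Lemma 5.** *There is $C_2$ such that every large index $k$ with $\|y_k\|\le\|g_{k+1}\|/2$ is of one of the following two types.*

*Type I:*

$$|\theta_k|\le\frac{C_2B_k^{1/8}}{\|g_{k+1}\|^2}. \tag{16}$$

*Type II:*

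$$0<t_k\le C_2B_k^{1/8}U_k,\qquad |\theta_k|\le\frac{C_2B_k^{1/4}t_k}{\|g_{k+1}\|^2},\qquad B_{k+1}|\theta_k|t_k\le C_2B_k. \tag{17}$$

*Proof.* Fix $\Lambda\ge2G$ with $\Lambda^2\ge2\mu G^2(2+4mK)$.

If $\mu\|y_k\|t_k<\Lambda$, then $\|y_k\||t_k|\le\max\{\Lambda/\mu,4\sigma KG\}$ by (14). Hence (16) follows from (11) and (15).

Now let $\mu\|y_k\|t_k\ge\Lambda$. Then $0<t_k\le\|y_k\|U_k$ by (9). Also $|g_{k+1}^Ty_k|\le\mu\|y_k\|^2t_k/2$, so

$$\frac{\mu\|y_k\|^2t_k}{2\|g_{k+1}\|^2}\le-\theta_k\le\frac{3\mu\|y_k\|^2t_k}{2\|g_{k+1}\|^2}.$$

Together with (15), these bounds prove the first two parts of (17). They also give $\theta_k<0$ and $|\theta_k|t_k\ge2+4mK$.

The hypothesis on $y_k$ implies $g_k^Tg_{k+1}\ge\|g_{k+1}\|^2/2$. Thus, by (10),

$$g_k^Tv_{k+1}=|\theta_k|+(|\theta_k|t_k-1)\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2}\ge\frac{|\theta_k|t_k}{4}+mK.$$

Apply (7) with $x=x_k$ and $z=x_{k+2}$, and use (9) and (14):

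$$0\ge f_{k+2}-f_k\ge-B_k+B_{k+1}g_k^Tv_{k+1}-mK(B_k+B_{k+1}).$$

It follows that $B_{k+1}|\theta_k|t_k\le4(1+mK)B_k$. □

**Lemma 6.** *There is an absolute constant $p$ such that*

$$\sup_kU_k\|g_k\|^p<\infty. \tag{18}$$

*Proof.* Let $p\ge8\cdot4^5$, and suppose that (18) fails. Take $C_0$ sufficiently large in terms of $p,\mu,G,K,C_1,C_2$. There are arbitrarily large $k$ with

$$U_k\|g_k\|^p\ge C_0^p,\qquad U_k\|g_k\|^p\ge U_j\|g_j\|^p\quad(j\le k).$$

Fix such a $k$, large enough that the preceding lemmas apply from index $k-5$ on. Put

$$\gamma=\|g_k\|,\qquad \ell=\ln(C_0/\gamma),\qquad u_j=\ln U_j,\qquad e_j=-\ln(B_jU_j^2).$$

Then $u_k\ge p\ell$. Since $\ell\ge\ln(C_0/G)$, we may assume that $\ell$ exceeds $p\ln2$, $|\ln K|$, and $|\ln C_2|$.

*(i) The five preceding gradients are close to $g_k$.* We show by backward induction that

$$u_j\ge4^{j-k}u_k\ge8\ell,\qquad \|y_j\|\le\gamma/10\qquad(k-5\le j<k). \tag{19}$$

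At stage $j$ we know that $\|g_{j+1}\|\ge\gamma/2$ and $u_{j+1}\ge8\ell$. From (11), (12), $\|y_j\|\le2G$, $|t_j|\le GU_j$, and $GU_j\ge1$, we get

$$U_{j+1}\le\frac{(3+4\mu)G^3U_j^2}{\|g_{j+1}\|^2}\le e^{2\ell}U_j^2.$$

Hence $u_j\ge u_{j+1}/4$, which gives the first part of (19). Then (13) and (15) give

$$\|y_j\|\le C_1K^{1/8}U_j^{-1/4}\le C_1K^{1/8}\gamma/C_0\le\gamma/10.$$

This proves (19).

Consequently, for $k-5\le j<k$, we have $\|g_j\|\ge\gamma/2$, and Lemma 5 applies to $j$. The choice of $k$ gives $U_j\le2^pU_k$, so

$$u_j\le u_k+\ell. \tag{20}$$

*(ii) Linear inequalities for the logarithms.* Write $a\lesssim b$ if $a\le b+c\ell$ with an absolute constant $c$, independent of $p$ and of the problem. Let $k-5\le j<k$. By (13), $e_j\gtrsim0$. Since $U_{j+1}\ge e^\ell\ge2/\|g_{j+1}\|$, (12) gives $\theta_j\ne0$ and

$$u_{j+1}-u_j\lesssim\ln|\theta_j|.$$

Note that $\ln B_j=-2u_j-e_j$ and $\ln(1/\|g_{j+1}\|)\le\ell$. For an index of type I, (16) yields

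$$u_{j+1}\lesssim\tfrac34u_j-\tfrac18e_j. \tag{21}$$

For an index of type II, the three parts of (17) yield

$$\ln t_j\lesssim\tfrac34u_j-\tfrac18e_j,\qquad u_{j+1}\lesssim\tfrac12u_j-\tfrac14e_j+\ln t_j,\qquad u_{j+1}+e_{j+1}\gtrsim u_j+e_j+\ln t_j.$$

Combining the middle inequality with each of the other two, we obtain

$$u_{j+1}\lesssim\tfrac54u_j-\tfrac38e_j,\qquad e_{j+1}\gtrsim\tfrac12u_j+\tfrac54e_j. \tag{22}$$

*(iii) Contraction within five iterations.* If $j$ is of type II and $e_j\gtrsim\lambda u_j$ with $0\le\lambda\le2$, then (22) gives

$$u_{j+1}\lesssim\frac{10-3\lambda}{8}u_j,\qquad e_{j+1}\gtrsim\frac{4+10\lambda}{10-3\lambda}u_{j+1}.$$

Along consecutive indices of type II we may therefore use $\lambda=0,\frac25,\frac{10}{11},\frac95$ in turn. The corresponding factors for $u$ are $\frac54,\frac{11}{10},\frac{10}{11},\frac{23}{40}$. Their successive products are

$$\tfrac54,\qquad\tfrac{11}8,\qquad\tfrac54,\qquad\tfrac{23}{32}.$$

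If $k-4,\dots,k-1$ are all of type II, then $u_k\lesssim\frac{23}{32}u_{k-4}$. Otherwise let $j$ be the last index of type I among them, so that $u_k\lesssim\frac{11}8u_{j+1}$. There are two cases.

- If $j-1$ is of type II, then $e_j\gtrsim\frac25u_j$. By (21), $u_{j+1}\lesssim\frac7{10}u_j$, and so $u_k\lesssim\frac{77}{80}u_j$.
- If $j-1$ is of type I, then (21), used twice, gives $u_{j+1}\lesssim\frac9{16}u_{j-1}$, and so $u_k\lesssim\frac{99}{128}u_{j-1}$.

In every case (20) gives $u_k\lesssim\frac{77}{80}u_k$. Hence $u_k\le c\ell$ for an absolute constant $c$. If $p>c$, this contradicts $u_k\ge p\ell$. □

We can now prove the main result.

**Theorem 7.** *Let Assumption 1 hold with $m<2\rho$ and $\nu\ge1/7$. Then Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|g_k\|=0,\qquad\sum_{k\ge0}\|g_k\|^P<\infty, \tag{23}$$

*where $P$ is an absolute constant. If $\nu=1$, one can take $P=2$. In particular, each run has only $O(\epsilon^{-P})$ indices with $\|g_k\|\ge\epsilon$.*

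*Proof.* By (8), (14), and (18), there is $C$ such that, for large $k$,

$$\|g_k\|^p\le C/U_k\le C(L+2\sigma)\|s_k\|^{1/7}.$$

Since $\sum\|s_k\|^2<\infty$, (23) holds with $P=14p$.

If $\nu=1$, then $\|y_k\|U_k\le LK$ for large $k$, and we can argue as in the proof of [4, Theorem 16]. From (11), (12), and $|t_k|\le\|g_{k+1}\|U_k$,

$$\|g_{k+1}\|U_{k+1}\le1+LK+\mu L^2K^2.$$

Together with $1/U_k\le(L+2\sigma)\|s_k\|$, this gives $\|g_k\|=O(\|s_k\|)$. □

When $m$ is unknown, one can use the standard device of doubling an estimate.

**Algorithm 8.** Proceed as in Algorithm 1, but end Step 1 with the following test: if $\rho\alpha_k\|d_k\|^2>2\|g_k\|^2$, replace $(\rho,\sigma)$ by $(2\rho,2\sigma)$.

**Theorem 9.** *Let Assumption 1 hold with $\nu\ge1/7$ and any $m\ge0$. Then the conclusions of Theorem 7 hold for Algorithm 8. In particular, $\sum\|g_k\|^2<\infty$ whenever $L_0$ is bounded and $g$ is Lipschitz near $L_0$.*

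*Proof.* Since $\rho$ never decreases, $\sum\|s_k\|^2<\infty$. If $\|s_k\|\le r$ and the current $\rho$ is at least $m$, the proof of Lemma 3 gives $\rho\|s_k\|U_k\le2$, so no doubling occurs. Thus $\rho$ and $\sigma$ are eventually constant. From then on, the test itself gives (13) with $K=2/\rho$, and (14) follows. The proofs of Lemmas 4–6 and Theorem 7 now apply unchanged. □

For nonnegative parameters no Hölder exponent is needed. The contraction used below is in the spirit of Property (∗) of Gilbert and Nocedal [11].

**Theorem 10.** *Let (A1) and (A2) hold with $m<2\rho$, and let $g$ be uniformly continuous on $L_0$. In Algorithm 1 use any $\beta_k$ with*

$$0\le\beta_k\le\max\{0,\beta_k^{\rm PRP},\beta_k^{\rm DPRP}\}.$$

*Then $\lim\|g_k\|=0$.*

*Proof.* By Lemma 3, $s_k\to0$, $y_k\to0$, and $U_k\to\infty$. For large $k$, (14) gives

$$0\le\theta_k\le\frac{\|y_k\|}{\|g_{k+1}\|}+2\mu\sigma K\frac{\|y_k\|^2}{\|g_{k+1}\|^2}.$$

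Fix $\epsilon>0$. By (12), for large $k$, $\|g_{k+1}\|\ge\epsilon$ implies $U_{k+1}\le U_k/2$. Hence $\|g_j\|<\epsilon$ for infinitely many $j$.

Given a large $k$ with $\|g_k\|\ge\epsilon$, let $j<k$ be the last such index. Then $U_i\ge2^{k-i}U_k$ for $j\le i<k$, and (13) gives $\|x_k-x_j\|\le K/U_k\to0$. By uniform continuity, $\limsup\|g_k\|\le\epsilon$. □

*Remark 11.* Theorem 10 covers the parameters $\max\{0,\min\{\beta_k^{\rm FR},\beta_k^{\rm PRP}\}\}$ and $\max\{0,\beta_k^{\rm DPRP}\}$, which are suggested in [4, Remarks 7 and 17].

## 3. Counterexamples and Discussions

Throughout this section, $0<\rho<\sigma$ and $\mu>0$ are arbitrary and fixed. We first show that the bound $m<2\rho$ is sharp.

**Theorem 12.** *There is $f\in C^\infty(R^2)$ with bounded level sets such that $f+\rho\|\cdot\|^2$ is convex and some run of Algorithm 1 has $\beta_k>0$ and $\|g_k\|\ge2\rho$ for all $k\ge1$.*

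*Proof.* Fix $J\ge\max\{1/\rho,\,1/(\sigma-\rho),\,256/(\mu\rho)\}$ and $0<M\le\min\{1,\,2\rho,\,1/(16J)\}$. Let $\chi$ be smooth and convex, with $\chi(\tau)=\max\{\tau,0\}$ for $|\tau|\ge M/2$. For $x=(a,b)$, put

$$f(x)=-\rho\|x\|^2+\chi\big(M/2+2\rho(a-1)-Mb\big)+(\rho+1)\chi(\|x\|^2-9).$$

The level sets are bounded, and $f+\rho\|\cdot\|^2$ is convex. On $Q=[\frac12,1]\times[1,\frac32]$ we have $f(x)=-\rho\|x\|^2$ and $g(x)=-2\rho x$.

Let $J_k=\det(x_k,v_k)$. By (10), $J_{k+1}=\theta_kJ_k$ whenever $x_{k+1}\in Q$.

Start at $x_0=(1,0)$, where $f_0=-\rho+M/2$ and $g_0=(0,-M)$. The step to $x_1=(1,1)$ satisfies (5) and (6). Since $t_0<0$, (11) gives $\theta_0\ge1-M/(4\rho)\ge1/2$. Thus $J_1\ge1/(2M)\ge8J$.

For $k\ge1$ take $\|s_k\|=2^{-k-1}$. Suppose that $x_j\in Q$ and $J_j\ge8^jJ$ for $1\le j\le k$. At $x_j=(a,b)$,

$$v_j=\frac{(a,b)/(2\rho)+J_j(-b,a)}{a^2+b^2}$$

points left and upward. The steps from $x_1$ on have total length at most $1/2$, so $x_{k+1}\in Q$. Hence

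$$f_{k+1}-f_k=-B_k-\rho\|s_k\|^2,\qquad t_k=-1-2\rho\|s_k\|U_k.$$

The first identity gives (5). Since $U_k\ge J_k/2$, we have $\|s_k\|U_k\ge J$, and the second identity gives (6).

Finally, $g_{k+1}^Ty_k=4\rho^2x_{k+1}^Ts_k>0$. So (11) yields

$$\theta_k\ge\tfrac12\mu\rho\|s_k\|^3U_k\ge\mu\rho J/32\ge8,$$

which completes the induction. □

In the next two examples we prescribe the iterates first and then interpolate, as was done for conjugate gradient methods in [12, 13]. We use the following case of a theorem of Azagra, Le Gruyer, and Mudarra [14, Theorem 4.11].

**Lemma 13.** *Let $\nu\in(0,1]$ and $c>0$. Suppose that the triples $(x_k,f_k,g_k)$ satisfy*

$$D_{jk}:=f_j-f_k-g_k^T(x_j-x_k)\ge c\|g_j-g_k\|^{1+1/\nu}\quad\text{for all }j,k. \tag{24}$$

*Then some convex function on $R^n$ with $\nu$-Hölder gradient has value $f_k$ and gradient $g_k$ at each $x_k$.*

**Theorem 14.** *Let $\nu=\sqrt{17}-4$. There is a convex $f$ on $R^2$ with bounded level sets, satisfying Assumption 1 with this $\nu$ and $m=0$, for which some run of Algorithm 1 has $\inf_k\|g_k\|>0$.*

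*Proof.* The number $q=\nu/(1+\nu)=(5-\sqrt{17})/8$ satisfies $0<q<1/8$ and $q(4-8q)=1-6q$. Put $\eta=1/(\rho+6)$ and $\kappa=2\mu\eta^2$. For small $\epsilon>0$ and $i\ge0$, let

$$\epsilon_i=2^{-i}\epsilon,\qquad A_i=\epsilon_i^{2q},\qquad h_i=\epsilon_i^{2-2q},\qquad E_i=2\epsilon_i^{2-6q}/\kappa,$$

and let $E_{-1}=0$. The symbols $O$, $o$, and $\sim$ refer to $\epsilon\to0$ and are uniform in the indices. The run will start at index $-1$.

*(i) Directions and gradients.* Define the convex function

$$\psi(\xi)=\sum_{i\ge0}\big[A_i(-\epsilon_i-\xi)_++E_i(-\epsilon_i+2h_i-\xi)_+\big],$$

and the numbers

$$\xi_0=-2\epsilon,\quad\xi_{2i+1}=-\epsilon_i+5h_i,\quad\xi_{2i+2}=-\epsilon_i+h_i,\quad X_{2i}=\frac\eta{\epsilon_i},\quad X_{2i+1}=-\frac2{E_i}.$$

The slopes $b_k=\psi'(\xi_k)$ satisfy

$$b_{2i+1}-b_{2i}=A_i+E_{i-1}\sim A_i,\qquad b_{2i+2}-b_{2i+1}=-E_i,\qquad b_k=O(A_i)\quad(k\ge2i).$$

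Set

$$g_k=\gamma_k(b_k,1),\qquad v_k=(X_k,\,-b_kX_k-1/\gamma_k),$$

where $\gamma_0=1$ and the later $\gamma_k$ are chosen below. Then $g_k^Tv_k=-1$ and $t_k=\gamma_{k+1}\big((b_{k+1}-b_k)X_k-1/\gamma_k\big)$. Both sides of (10) have inner product $-1$ with $g_{k+1}$. So (10) is equivalent to its first component,

$$X_{k+1}=\theta_kX_k-\frac{(1+\theta_kt_k)b_{k+1}}{\gamma_{k+1}(1+b_{k+1}^2)}, \tag{25}$$

with $\theta_k$ given by (11). We solve (25) successively for $\gamma_{k+1}$. The decrements allowed below sum to $O(\epsilon^{2q})$, so $\gamma_k\sim1$ throughout.

For $k=2i$, put $\gamma_{k+1}=\gamma_k-\lambda A_i$ with $\lambda\in[0,2]$. Then $\|y_k\|^2\sim(1+\lambda^2)A_i^2$ and $t_k\sim A_iX_k$. Since $A_i^2X_k\to\infty$, we get $\theta_k\sim-\mu(1+\lambda^2)A_i^3X_k$. The right side of (25) is therefore $\sim\frac12(1+\lambda^2)X_{k+1}$. By continuity, some $\lambda$ solves (25).

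For $k=2i+1$, put $\gamma_{k+1}=\gamma_k-\lambda\epsilon_i^{1-6q}$ with $\lambda\in[\eta/\kappa,3\eta/\kappa]$. Then $t_k\sim1$ and $\theta_k\sim-\lambda\epsilon_i^{1-6q}$. The right side of (25) is $\sim\lambda\kappa/\epsilon_i$, while $X_{k+1}=2\eta/\epsilon_i$. Again some $\lambda$ solves (25).

*(ii) Iterates and values.* Put $x_0=(\xi_0,0)$ and $x_{k+1}=x_k+B_kv_k$, where $B_k=(\xi_{k+1}-\xi_k)/X_k>0$. Write $x_k=(\xi_k,z_k)$, and let

$$\zeta_k=z_k+\psi(\xi_k),\qquad\Psi_{jk}=\psi(\xi_j)-\psi(\xi_k)-b_k(\xi_j-\xi_k).$$

Each kink of $\psi$ between $\xi_j$ and $\xi_k$ contributes to $\Psi_{jk}$ its jump in slope times its distance from $\xi_j$. Since $\zeta_k-\zeta_{k+1}=B_k/\gamma_k-\Psi_{k+1,k}$, we find

$$\zeta_{2i}-\zeta_{2i+1}\sim(\rho+1)\epsilon_i^2,\qquad\|s_{2i}\|^2\sim\epsilon_i^2,$$

$$\zeta_{2i+1}-\zeta_{2i+2}\sim E_ih_i,\qquad\|s_{2i+1}\|^2\sim16h_i^2=o(E_ih_i).$$

Thus $\zeta_k$ is strictly decreasing, while $\gamma_k$ is nonincreasing. Choose a convex $H$ with $H'(\zeta_k)=\gamma_k$, and put $f_k=H(\zeta_k)$. Then (5) follows from $f_k-f_{k+1}\ge\gamma_{k+1}(\zeta_k-\zeta_{k+1})$, and (6) follows from $t_k>0$.

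*(iii) The interpolation condition.* Convexity of $H$ gives $D_{jk}\ge\gamma_k\Psi_{jk}$. If $\{j,k\}=\{2i+1,2i+2\}$, then

$$\Psi_{jk}\ge E_ih_i=2\epsilon_i^{4-8q}/\kappa,\qquad\|g_j-g_k\|=O(\epsilon_i^{1-6q}).$$

For any other pair of distinct indices, there is $i\ge0$ with $\min\{j,k\}\in\{2i-1,2i\}$ and $\max\{j,k\}\ge2i+1$. The kink at $-\epsilon_i$ then lies between $\xi_j$ and $\xi_k$, at distance at least $h_i$ from both. Hence

$$\Psi_{jk}\ge A_ih_i=\epsilon_i^2,\qquad\|g_j-g_k\|=O(\epsilon_i^{2q}).$$

Since $1+1/\nu=1/q$ and $q(4-8q)=1-6q$, (24) holds for all $j,k\ge0$.

*(iv) The starting point.* Put

$$g_{-1}=M(1,-1),\quad v_{-1}=-\frac{g_{-1}}{\|g_{-1}\|^2},\quad x_{-1}=x_0+\frac{g_{-1}}{2\rho},\quad f_{-1}=f_0+\frac{M^2}{2\rho},$$

where $M>0$ and $M^2/\epsilon\in[\mu/(8\eta),\mu/(2\eta)]$. Then $t_{-1}\sim1/(2M)$ and $\theta_{-1}\sim-\mu/(2M)$. With $X_{-1}=-1/(2M)$, the right side of (25) is $\sim\mu/(4M^2)$, so some $M$ makes it equal to $X_0$. The first step satisfies (5) with equality, and it satisfies (6) because $t_{-1}>0$.

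For $k\ge0$ we have $x_k-x_0=O(\epsilon)$ and $f_k-f_0=O(\epsilon^2)$. Therefore $D_{k,-1}\sim M^2/(2\rho)$ and $D_{-1,k}\sim M/(2\rho)$. For fixed small $\epsilon$, these are bounded away from zero, so (24) holds for all indices after decreasing $c$.

Take the function given by Lemma 13 and add $(\|x\|-R)_+^2$, where $R>\sup\|x_k\|$. The sum has the required properties, and $\|g_k\|\ge1/2$ for all $k\ge0$. □

The last example concerns [4, Algorithm 1], which is (3) with $\beta_k=\beta_k^{\rm FR}$. It shows that Theorem 7 does not extend to that method.

**Theorem 15.** *For every $m>0$ there is $f$ on $R^3$, with Lipschitz gradient and bounded level sets, such that $f+\frac m2\|\cdot\|^2$ is convex and some run of (2), (3), (5), and (6) with $\beta_k=\beta_k^{\rm FR}$ has $\limsup\|g_k\|\ge1$.*

*Proof.* Let $w_i=(\cos\frac{i\pi}2,\sin\frac{i\pi}2,0)$, $a_i=1+2^{-i}$, and $Q_i=-a_iw_i-a_{i+1}w_{i+1}$. Then $Q_{i+1}-Q_i=(a_i+a_{i+2})w_i$, so the sides $[Q_i,Q_{i+1})$ form a square spiral. For a large integer $N$, divide side $i$ into $N^{i+1}$ steps of equal length $\delta_i$. The division points, in order, are the iterates. Let the values $f_k$ decrease with slope $\rho\delta_i$ along side $i$.

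Put $V_i=w_i/(\rho\delta_i)$ and $V_{-1}=0$. Let $\phi(x)$ be the distance from $x$ to the set of corners. Prescribe

$$g(Q_i)=-\rho^2\delta_i^2(V_i-V_{i-1}),\qquad g(x)=-\rho\delta_iw_i+(0,0,\phi(x))$$

at the corner and at the other iterates $x$ of side $i$, respectively. Thus $g^TV_i=-1$ on side $i$.

Here $\theta_k=1$, so (10) defines $v_{k+1}$ as the unique vector of the form $v_k+\tau g_{k+1}$ whose inner product with $g_{k+1}$ is $-1$. By induction, $v_k=V_i$ on side $i$. Condition (5) holds with equality. Condition (6) holds because $t_k\ge-1$ and $\|s_k\|U_k=1/\rho$.

We claim that $D_{jk}\ge-\frac m4\|x_j-x_k\|^2$ when $N$ is large.

- For two iterates on the same side, $D_{jk}=0$.
- Let $x_k$ and $x_j$ lie on sides $i-1$ and $i$, at distances $a\ge\delta_{i-1}$ and $b\ge0$ from $Q_i$. Then $\|x_j-x_k\|^2=a^2+b^2$, $D_{kj}\ge0$, and $D_{jk}\ge-\rho\delta_ib\ge-\rho ab/N$.
- For iterates on sides $i$ and $i'\ge i+2$, the distance is at least $2^{-i-2}$, while $|D_{jk}|$ and $|D_{kj}|$ are $O(N^{-i-1})$.

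This proves the claim.

Next, an iterate on side $i$ is at distance at least $\delta_i$ from every later iterate, and the first two components of both gradients are $O(\delta_i)$. The third component is the Lipschitz function $\phi$. Hence $\|g_j-g_k\|\le C\|x_j-x_k\|$ for some $C$.

It follows that the triples $(x_k,\,f_k+\frac m2\|x_k\|^2,\,g_k+mx_k)$ satisfy (24) with $\nu=1$. Let $F$ be given by Lemma 13, and take

$$f(x)=F(x)-\frac m2\|x\|^2+(m+1)(\|x\|-3)_+^2.$$

This function has the stated properties and the prescribed data. Side $i$ contains an iterate with $\phi\ge1-\delta_i$, so $\limsup\|g_k\|\ge1$. □

*Discussion 1.* Fix $\nu\in[1/7,1]$. By Theorems 7 and 12, Algorithm 1 gives $g_k\to0$ for all functions satisfying Assumption 1 with modulus $m$, and for all admissible step sizes, if and only if $m<2\rho$. The same threshold is sharp in Theorem 10. The counterexamples use particular steps allowed by (5) and (6), and a given implementation of the line search need not select them.

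*Discussion 2.* For $m<2\rho$, and in particular for convex functions, the critical Hölder exponent of Algorithm 1 lies between $\sqrt{17}-4\approx0.123$ and $1/7\approx0.143$. We have not determined its exact value. Theorem 10 shows that the failure for small exponents is caused by negative values of $\beta_k$.

*Discussion 3.* For Lipschitz gradients, the bound $O(\epsilon^{-2})$ in Theorems 7 and 9 has the same order as the standard bound for steepest descent. For $\nu<1$, the exponent $P$ given by our proof is very large and has not been optimized. In both cases the implied constant may depend on the run.
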